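# The Memory Cost of Adaptive Queries in Differentially Private Cross-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

A private cross-attention data structure adds noise to a context once and then answers queries by post-processing. A user who chooses queries adaptively can learn this noise and steer toward it. We determine how much the query procedure must remember between queries to resist such a user.

Let $n$ be the context length, let $R$ bound the entries of keys and queries, and let $R_w$ bound the values. With $S$ bits of writable memory, the optimal error of an $(\epsilon,\delta)$-private structure on $m$ adaptive queries is

$$\widetilde\Theta\Big(\frac{R_we^{R^2}}{\epsilon n}\Big(\frac{m}{S+1}\Big)^{1/4}\Big).$$

This holds for all $0\le S\le m$, provided the context is long enough, $\delta$ is polynomially small, and the dimension is at least about $R^2m$. So the best read-only structure pays a factor $m^{1/4}$ for adaptivity, and recovering the non-adaptive error takes nearly one bit of memory per query. Our structure runs in polynomial time, and its error bound holds in every dimension. Our lower bound applies to arbitrary structures. It comes from an attack that gradually erases from its queries everything the structure can recognize.

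## 1 Introduction

Cross-attention is how a generative model reads a retrieved document or a system prompt. Ke, Liang, Shi, Song and Zhang [KLS+24] protect such a context with differential privacy (DP). They add all noise at initialization, so any number of user sessions can share one structure at no further privacy cost.

**Definition 1.1** (Softmax cross-attention, one value column). Let $R\ge1$. For keys $K\in[0,R]^{n\times d}$, values $V\in[-R_w,R_w]^n$ and a query $q\in[0,R]^d$, define

$$\mathrm{Attn}(q):=\frac{\sum_{j=1}^nV_j\exp(\langle q,K_j\rangle/d)}{\sum_{j=1}^n\exp(\langle q,K_j\rangle/d)}.$$

In generation, each query depends on earlier answers, so accuracy must hold for adaptive queries. The structure of [KLS+24] achieves this by being accurate on a net of the whole query space. Its error grows polynomially with $d$, but its query procedure is *read-only*: nothing is carried from one query to the next. Other known defenses against adaptivity learn from the queries and keep a growing state. This contrast suggests a question.

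> *How much must a private attention structure remember in order to stay accurate on adaptive queries?*

**Theorem 1.2** (Main result; informal version of Theorems 4.1 and 4.2). Let $N:=\epsilon ne^{-R^2}$, let $0\le S\le m$, and let $P:=\max\{S,2\}$. Suppose that $mP\le N^4$, that $d\ge CR^2m\log m$, and that $0<\delta\le\epsilon/(Cm\log m)$. Then the optimal error of an $(\epsilon,\delta)$-DP structure with $S$ writable bits on $m$ adaptive queries is

$$\widetilde\Theta\big(R_wN^{-1}(m/P)^{1/4}\big).$$

Our contributions are the following.

- We prove a lower bound for all private structures, whatever their size and running time (Theorem 4.1). At $S=0$, it shows that a read-only design such as that of [KLS+24] cannot avoid a polynomial dependence on $\min\{m,d\}$.
- We give a structure that matches this bound for every $S$ (Theorem 4.2). Its error and its writable memory are independent of $d$.
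- We give a general attack that uses privacy only through a bound on mutual information (Lemma B.2).

## 2 Related Works

**Private attention and kernel sums.** Hall, Rinaldo and Wasserman [HRW13] release kernel sums with Gaussian process noise. For non-adaptive attention queries, their method gives error $\widetilde O(R_w/N)$ with no writable memory. Backurs et al. [BLM+24] give private structures for distance sums, and [KLS+24] extends these to attention. Neither [HRW13] nor [KLS+24] considers a tradeoff with memory.

**Adaptive queries.** Adding fresh noise to Gaussian statistics gives error of order $m^{1/4}$ [RZ16, WLF16]. Our upper bound at $S=0$ is an application of that analysis. The matching lower bound in [WLF16] is for noise-adding rules whose noise distribution is declared to the analyst.

Nikolov, Tang and Ullman [NTU26] give an online factorization mechanism for non-adaptive analysts, and Nikolov and Tang [NT26] study adaptive linear queries. Gribelyuk et al. [GLW+26, GLL+26] obtain robust streaming algorithms from a recursion of estimators, correctors and learners. Our upper bound shares its plan with that recursion: restarted sketches at one level shield the next, and mistakes drive learning, as in [HR10]. We claim no novelty for polylogarithmic overhead when memory is unrestricted. To our knowledge, the tradeoff with memory is new in both directions.

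**Lower bounds on state and sketches.** Dwork, Naor and Vadhan [DNV12] separate stateless from stateful mechanisms for general counting queries. For attention, non-adaptive queries need no state, so a separation must come from adaptivity. Dinur et al. [DSWZ23] study the total space of private algorithms, whereas we allow unlimited read-only space.

Hardt and Woodruff [HW13] attack linear sketches with Gaussian probes, and Cohen and Stemmer [CS26] establish a quadratic barrier for linear $\ell_2$ sketches. There, the responder sees only a linear image of the query. Here, it sees the whole query and holds an arbitrary encoding of the data. Our attack also resembles sensitivity attacks on watermark detectors [CL97].

## 3 Preliminary

**Notations.** We write $\|\cdot\|$ for the Euclidean norm. The letters $C,C_i,c_i$ denote positive absolute constants. The notation $\widetilde O$ hides powers of $\log(mn/(\delta p_f))$, where $p_f$ is the failure probability. We assume $m\ge2$ and $\epsilon\in(0,1)$. The functions $\mathrm{sgn}$ and $\tanh$ act entrywise, and $\mathrm{sgn}(0)=1$.

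For a random vector $X$, let $\mathsf D(X\mid Y)$ be the KL divergence of the law of $X$ given $Y$ from the standard Gaussian, averaged over $Y$. If $X$ is standard Gaussian, this is the mutual information $I(X;Y)$.

**Definition 3.1** (Differential privacy, [DR14]). Two contexts are neighbors if they differ in one row $(K_j,V_j)$. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(X)\in\mathcal E]\le e^\epsilon\Pr[\mathcal A(X')\in\mathcal E]+\delta$ for all neighbors $X,X'$ and all events $\mathcal E$.

**Definition 3.2** (Private structure with $S$ writable bits). Such a structure has two procedures.

- INIT is $(\epsilon,\delta)$-DP. It maps $(K,V)$ to a read-only object $\omega$ of any size.
- QUERY receives a query, its index $t$, the object $\omega$, an $S$-bit memory and fresh coins. It returns an answer and overwrites the memory. Its temporary workspace is unrestricted.

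An analyst may know $(K,V)$. It does not see $\omega$, and it chooses each query after seeing the previous answers.

## 4 Main Results: Cross-Attention

Throughout, $N=\epsilon ne^{-R^2}$, $0\le S\le m$ and $P=\max\{S,2\}$.

**Theorem 4.1** (Lower bound). Let $d\ge CR^2m\log m$ and $\delta\le\epsilon/(Cm\log m)$. Consider a private structure with $S$ writable bits. Suppose that for every context, every analyst and every $t\le m$, the $t$-th answer has error at most $\alpha$ with probability at least $0.99$. Then

$$\alpha=\Omega\Big(R_w\min\Big\{\frac{(m/P)^{1/4}}N,\ \frac1{\sqrt P}\Big\}\Big).$$

**Theorem 4.2** (Upper bound). For every $d$ and all $\delta,p_f\in(0,0.1)$, there is a private structure with $S$ writable bits that has the following properties.

- INIT and QUERY use polynomially many arithmetic operations and Gaussian samples.
- For every context and analyst, with probability $1-p_f$, all $m$ answers have error

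$$\widetilde O\Big(R_w\min\Big\{\frac{(m/P)^{1/4}}N,\ \frac1N+\frac{e^{R^2}}{\sqrt P}\Big\}\Big).$$

When $mP\le N^4$, the first term attains the minimum in Theorem 4.1, and Theorem 1.2 follows.

**Remark 4.3.** For constant $R$, the two theorems match for all $S\le\min\{m,N^2\}$, including the range $mP>N^4$. In particular, the non-adaptive error $\widetilde O(R_w/N)$ costs $\widetilde\Theta(\min\{m,N^2\})$ writable bits.

## 5 Key Constructions: ErasureAttack and SketchLadder

### 5.1 Technique Overview

**The attack.** We plant $s$ keys that are correlated with a hidden Gaussian vector $p$. Privacy gives $I(p;\omega)=O(s^2)$. The analyst holds a vector $c$, initially equal to $p$. It repeatedly asks whether a random probe has been tilted toward $c$ or away from it, and an accurate structure must be able to tell.

The answers reveal the features by which the structure recognizes $c$, and the analyst moves $c$ so as to remove them. Each round lowers $\mathsf D(c\mid\omega)$ by $P$, while $c$ stays close to $p$. Since this divergence is nonnegative, accuracy must eventually fail.

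The difficulty is that the structure can refill its memory at every query. We therefore hide $c$ behind a Gaussian vector that is fixed within a round. Hypercontractivity then controls all $2^S$ memory contents at once.

**The structure.** Fresh noise of scale $\nu$ limits what the analyst learns about a unit-variance privacy noise to a vector of norm about $\sqrt m/\nu$. An online learner can cancel such a vector to accuracy $\nu$ after about $m/\nu^4$ mistakes, and it can do so inside a random sketch of about that size.

This sketch can itself be attacked, so we restart it often and stack logarithmically many levels. Each level is consulted about half as often as the one below it. The top level is never consulted, so it remains accurate.

### 5.2 ErasureAttack

The attack works in $\mathbb R^k$. It uses $T$ rounds of $\tau$ probes, where $\tau\ge4P$. Put

$$\theta_0:=\frac1{10\sqrt P},\qquad b:=\sqrt{P/\tau},\qquad a:=\sqrt{1-b^2}.$$

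A *responder* maps a probe, its index, $\omega$, an $S$-bit memory and fresh coins to a sign and a new memory.

**Algorithm 1** (ErasureAttack). Start with $c\leftarrow p$, and repeat the following $T$ times.

1. Draw $\xi\sim\mathcal N(0,I_k)$. Set $x\leftarrow(c+\xi)/\sqrt2$ and $w\leftarrow(c-\xi)/\sqrt2$.
2. For each of the $\tau$ steps $t$ of the round:
   - Draw $\gamma_t\sim\mathcal N(0,I_k)$, and draw $\theta_t$ with density $(\theta_0-|\theta|)/\theta_0^2$ on $[-\theta_0,\theta_0]$.
   - Send $u_t:=\gamma_t\cos\theta_t+x\sin\theta_t$, and receive $y_t\in\{\pm1\}$.
3. Set $Z\leftarrow-\tau^{-1/2}\sum_ty_t\gamma_t$ and $c\leftarrow(x+aw+bZ)/\sqrt2$.

### 5.3 SketchLadder

This structure estimates $\langle\mu,u\rangle$ for a fixed $\mu\in\mathbb R^D$ with $\|\mu\|\le n$ and adaptive queries with $\|u\|\le1$. Its parameters are a noise scale $\sigma\ge1$, an integer $1\le r\le m$ and a tolerance $\eta\ge1$. Put

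$$\ell:=C\log(mn/p_f),\quad L_1:=\lceil\log_2m\rceil,\quad L:=2L_1+3,\quad B:=16r,\quad h:=\lceil8B\ell\rceil.$$

Each query arrives with a scalar *hint* $o$, which we construct in Lemma C.4.

The read-only part consists of the following independent objects.

- For each $L_1<j\le L$, a copy $Y_j=\mu+g_j$ with $g_j\sim\mathcal N(0,\sigma^2I)$.
- For each level $j\in[L]$, a list of $m+1$ matrices in $\mathbb R^{h\times D}$ with i.i.d. $\mathcal N(0,1/h)$ entries.

The memory holds, for each level, a counter $m_j$ and a vector $w_j\in\mathbb R^h$, both initially zero. We write $\Pi_j$ for the matrix with index $\lfloor m_j/B\rfloor$ in the list of level $j$.

**Algorithm 2** (SketchLadder, on query $u$ with hint $o$).

1. For each $j$, obtain $v_j$ from $\Pi_ju$ by clipping the entries to $[-2,2]$ and rounding them to multiples of $1/(Bh)$.
2. Let $O_j:=o$ if $j\le L_1$, and $O_j:=\langle Y_j,u\rangle$ otherwise. Set $A_j:=O_j+\eta\langle w_j,v_j\rangle$.
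3. Let $J$ be the least $j$ such that $|A_i-A_j|\le10\eta(i-j)$ for all $i>j$.
4. If $J\ge2$, let $\varsigma:=\mathrm{sgn}(A_J-A_{J-1})$. Update $w_{J-1}\leftarrow w_{J-1}+\varsigma v_{J-1}$ and $w_J\leftarrow w_J-\frac\varsigma2v_J$.
5. For each $j\le J$, increment $m_j$, and reset $w_j\leftarrow0$ if $B$ divides $m_j$.
6. Return $A_J$, clipped to $[-n,n]$ and rounded to a multiple of $\eta$.

Step 3 is a version of Lepski's selection rule [Lep90].

## 6 Discussion

**What if the dimension is small?** We can apply Theorem 4.1 to the first $\widetilde\Theta(d/R^2)$ queries. For a read-only structure and large $m$, this gives error $\widetilde\Omega(R_w\min\{1,(d/R^2)^{1/4}/N\})$. We do not determine the exact tradeoff in this range.

**What if QUERY may read the raw context?** Our lower bound uses the privacy of $\omega$, which is the model of [KLS+24, BLM+24]. It does not cover a server that keeps the raw data and promises privacy only for one transcript of $m$ answers.

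## 7 Conclusion

In high dimension and for long contexts, adaptivity costs a private cross-attention structure the fourth root of the number of queries per writable bit. Additional read-only storage cannot replace this memory.

# Appendix

**Roadmap.** Section A lists the standard tools that we use. Section B analyzes the attack and proves Theorem 4.1. Section C analyzes SketchLadder and proves Theorem 4.2.

## A More Preliminary

**Fact A.1** (DP facts, [DR14]).

1. An $(\epsilon,\delta)$-DP algorithm is $(1,e\delta/\epsilon)$-DP with respect to changes of at most $1/\epsilon$ rows.
2. Adding $\mathcal N(0,\sigma^2I)$ to a vector of $\ell_2$ sensitivity $\Delta$ is $(\epsilon,\delta)$-DP if $\sigma\ge\Delta\sqrt{2\log(2/\delta)}/\epsilon$.

**Fact A.2** (Log-Sobolev inequality, [Gro75]). If $X$ has a smooth positive density $f$ relative to the standard Gaussian, then $\mathsf D(X)\le\frac12\mathbb E\|\nabla\log f(X)\|^2$.

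**Fact A.3** (Entropy power inequality, [DCT91]). Let $X,Y$ be independent with finite $\mathsf D$, and let $a^2+b^2=1$. Differential entropy satisfies $\mathsf h(aX+bY)\ge a^2\mathsf h(X)+b^2\mathsf h(Y)$. Equivalently,

$$\mathsf D(aX+bY)\le a^2\mathsf D(X)+b^2\mathsf D(Y)+ab\,\mathbb E\langle X,Y\rangle.$$

**Fact A.4** (Hypercontractivity, [Jan97]). Let $|f|\le1$, and let $U_\lambda f(\xi):=\mathbb E_\gamma f(\lambda\xi+\sqrt{1-\lambda^2}\gamma)$ for standard Gaussian $\gamma$. Then $U_\lambda f=\sum_j\lambda^jf_j$, where the Hermite components satisfy $\|f_j\|_{L^P}\le(P-1)^{j/2}$ for $P\ge2$. Consequently, if $|\lambda|\le1/(10\sqrt P)$, then

$$\|\partial_\lambda U_\lambda f\|_{L^P}\le\sqrt P\sum_{j\ge1}j\,10^{1-j}\le1.25\sqrt P.$$

**Fact A.5** (Vector martingales, [Pin94]). If a martingale in $\mathbb R^D$ starts at $0$ and has $m$ increments of norm at most $\Delta$, then its final norm exceeds $x$ with probability at most $2\exp(-x^2/(2m\Delta^2))$.

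**Fact A.6** (Random features, [RR07]). There is an efficiently sampled map $\varphi$ from $[0,R]^d$ to the unit sphere of $\mathbb R^D$, with $D=O(dn^2\log(ndR/p_f))$, such that with probability $1-p_f/2$,

$$|\langle\varphi(q),\varphi(q')\rangle-e^{-\|q-q'\|^2/(2d)}|\le1/n\quad\text{for all }q,q'.$$

## B Lower Bound

### B.1 A Private Structure Has Little Information

The first lemma combines fingerprinting [BUV14, CWZ23] with the log-Sobolev bound on mutual information [ALPC19].

**Lemma B.1.** If the following conditions hold:

- Let $p\sim\mathcal N(0,I_k)$.
- Given $p$, let $\chi_1,\dots,\chi_s\in\{\pm1\}^k$ be independent, with independent entries and mean $\tanh p$.
- Let $\omega$ be the output of a $(1,1/k)$-DP algorithm on $(\chi_1,\dots,\chi_s)$.

Then $I(p;\omega)\le8s^2$.

*Proof.* Let $F(\omega,p):=\mathbb E[\sum_i(\chi_i-\tanh p)\mid\omega,p]$ and $\mathcal F:=\mathbb E\|F\|^2$. The likelihood of $\omega$ given $p$ is a finite mixture over datasets, and differentiating it shows that $F$ is its logarithmic gradient in $p$. Applying Fact A.2 to the posterior of $p$ gives $I(p;\omega)\le\mathcal F/2$.

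Let $\omega_i$ be the output after $\chi_i$ is resampled given $p$. Then $(\omega_i,p)$ has the law of $(\omega,p)$, and $\omega_i$ is independent of $\chi_i$ given $p$. We have

$$\begin{aligned}
\mathcal F&=\sum_i\mathbb E\langle F(\omega,p),\chi_i-\tanh p\rangle\\
&\le\sum_i\big(e\,\mathbb E|\langle F(\omega_i,p),\chi_i-\tanh p\rangle|+4s\big)\\
&\le es\sqrt{\mathcal F}+4s^2,
\end{aligned}$$

where the first step follows from the definition of $F$, the second step follows from DP because each inner product has magnitude at most $4sk$, and the last step follows from $\mathrm{Cov}(\chi_i\mid p)\preceq I$. Solving gives $\sqrt{\mathcal F}\le4s$. ∎

### B.2 Correct Answers Consume Information

**Lemma B.2** (Erasure). If the following conditions hold:

- Let $p\sim\mathcal N(0,I_k)$ have any joint law with $\omega$.
- Algorithm 1 is run against a responder with $S$ bits of memory.
- For every step $t$, $\Pr[\,y_t\ne\mathrm{sgn}\,\theta_t\text{ and }|\theta_t|\ge\theta_0/10\,]\le0.02$.

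Then $I(p;\omega)\ge PT$.

*Proof.* We may assume that $I(p;\omega)$ is finite. Initially $\mathsf D(c\mid\omega)=I(p;\omega)$, so it suffices to show that each round lowers $\mathsf D(c\mid\omega)$ by at least $P$. Fix a round.

**Part 1: An identity for a fixed response function.** Fix $c$, $\xi$ and a function $f:\mathbb R^k\to[-1,1]$. Put

$$F(a_1,a_2,a_3):=\mathbb E_\gamma f(a_1c+a_2\xi+a_3\gamma).$$

The probe $u$ at angle $\theta$ corresponds to the point $(\varrho,\varrho,\cos\theta)$, where $\varrho:=\sin\theta/\sqrt2$. Let $G_f(\theta)$ be the value of $F$ at this point. Gaussian integration by parts and the chain rule give

$$\mathbb E_\gamma[f(u)\langle\gamma,w\rangle]=\frac{\cos\theta}{\sqrt2}(\partial_1-\partial_2)F,\qquad
G_f'(\theta)=\frac{\cos\theta}{\sqrt2}(\partial_1+\partial_2)F-\sin\theta\,\partial_3F.$$

Subtracting, we obtain

$$\mathbb E_\gamma[f(u)\langle\gamma,w\rangle]=G_f'(\theta)-\mathcal R_f,\qquad\mathcal R_f:=\sqrt2\,(\cos\theta\,\partial_2-\varrho\,\partial_3)F.\tag{1}$$

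Let $\zeta:=\sqrt{1-\varrho^2}$ and $\tilde f(z):=f(\varrho c+\zeta z)$. Since $U_\lambda\tilde f(\xi)=F(\varrho,\zeta\lambda,\zeta\sqrt{1-\lambda^2})$, we have

$$\mathcal R_f=\sqrt2\,\frac{\cos\theta}\zeta\,\partial_\lambda U_\lambda\tilde f(\xi)\Big|_{\lambda=\varrho/\zeta}.$$

Here $\cos\theta\le\zeta$ and $|\varrho/\zeta|\le\theta_0$. By Fact A.4, for fixed $c$ and $\theta$, the $L^P$ norm of $\mathcal R_f$ over $\xi$ is at most $2\sqrt P$.

**Part 2: Correlation with $w$.** At step $t$, the mean of $y_t$ over the responder's coins is $f(u_t)$. Given $\omega$, the function $f$ is one of at most $2^S$ functions, selected by the current memory. The pair $(\theta_t,\gamma_t)$ is independent of $(\omega,c,\xi)$ and of this memory, so we can average Eq. (1).

Since $\xi$ is independent of $(\omega,c,\theta_t)$, taking a maximum over the $2^S$ functions gives

$$\mathbb E|\mathcal R_f|\le2^{S/P}\cdot2\sqrt P\le4\sqrt P.$$

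Integrating by parts against the density of $\theta_t$ gives

$$\mathbb E\,G_f'(\theta_t)=\theta_0^{-2}\int_{-\theta_0}^{\theta_0}\mathrm{sgn}(\theta)\,\mathbb E[y_t\mid\theta_t=\theta]\,\mathrm d\theta.$$

The set $\{0.1\theta_0\le|\theta|\le0.9\theta_0\}$ has length $1.6\theta_0$, and the density on it is at least $0.1/\theta_0$. So the conditional probability of a wrong sign integrates to at most $0.2\theta_0$ over this set, and the set contributes at least $1.2\theta_0$ to the integral. Its complement contributes at least $-0.4\theta_0$. Therefore $\mathbb E\,G_f'(\theta_t)\ge0.8/\theta_0=8\sqrt P$.

It follows that $\mathbb E[y_t\langle\gamma_t,w\rangle]\ge4\sqrt P$. Summing over the round gives

$$\mathbb E\langle Z,w\rangle\le-4\sqrt{P\tau}.\tag{2}$$

**Part 3: Decrease of the divergence.** Let $M$ be the memory at the start of the round, and let $\Omega:=(\omega,M)$. The pair $(x,w)$ is an orthogonal image of $(c,\xi)$, so

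$$\mathsf D(x,w\mid\Omega)=\mathsf D(c\mid\omega)+I(c;M\mid\omega)\le\mathsf D(c\mid\omega)+P.\tag{3}$$

Given $(\Omega,x)$, the vector $Z$ depends only on fresh randomness, so it is independent of $w$.

For any fixed sequence of signs, $(y_t\gamma_t)_t$ is standard Gaussian. A union bound over the $2^\tau$ sequences shows that the conditional law of $Z$ is at most $2^\tau$ times the standard Gaussian measure. Hence $\mathsf D(Z\mid\Omega,x)\le\tau$.

Let $w':=aw+bZ$. Then

$$\begin{aligned}
\mathsf D(w'\mid\Omega,x)&\le\mathsf D(w\mid\Omega,x)+b^2\tau-4ab\sqrt{P\tau}\\
&\le\mathsf D(w\mid\Omega,x)-2P,
\end{aligned}$$

where the first step follows from Fact A.3 and Eq. (2), and the second step follows from $b^2\tau=P$ and $a\ge3/4$.

Adding $\mathsf D(x\mid\Omega)$ and using Eq. (3) gives $\mathsf D(x,w'\mid\Omega)\le\mathsf D(c\mid\omega)-P$. The new value of $c$ is $(x+w')/\sqrt2$. Passing to this projection and dropping the conditioning on $M$ cannot increase the divergence. ∎

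### B.3 The Attack Stays Near the Hidden Vector

**Lemma B.3.** Suppose that $k\ge T\tau$ and $Tb^2\le1$. Against any responder, and in every round,

$$(\mathbb E\|c-p\|^2)^{1/2}\le3b\sqrt{Tk}.$$

*Proof.* The update is

$$c\leftarrow\frac{1+a}2c+\frac{1-a}2\xi+\frac b{\sqrt2}Z,$$

and $1-a\le b^2$. Unroll this recursion. The terms of $c-p$ that involve $p$ or the vectors $\xi$ have total $L^2$ norm at most $Tb^2\sqrt k\le b\sqrt{Tk}$. What remains is $b/\sqrt\tau$ times a sum of at most $T\tau$ vectors $y_t\gamma_t$, with deterministic coefficients in $[-1,1]$.

Given the past, the mean of $y_t\gamma_t$ has norm at most $1$, because $\mathbb E|\langle\gamma_t,v\rangle|\le1$ for every unit vector $v$. The centered parts are martingale differences with second moment at most $k$. So the remaining term has $L^2$ norm at most

$$\frac b{\sqrt\tau}\big(T\tau+\sqrt{T\tau k}\big)\le2b\sqrt{Tk}.\qquad∎$$

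### B.4 Proof of Theorem 4.1

We choose a large integer $C_1$, then a large constant $C_2$, and then the constant $C$ of the theorem. Let $k:=\lceil C_2m\log m\rceil$ and $g:=\lfloor1/\epsilon\rfloor$. The hypotheses give $d\ge2kR^2$. By Fact A.1, INIT is $(1,1/k)$-DP for groups of $g$ rows.

**Part 1: Degenerate parameters.** Give $\min\{g,n\}$ rows the key $R\mathbf 1$ and a common value $\pm R_w$, and set the other rows to zero. At $q=R\mathbf 1$, the two true answers have opposite signs and magnitude at least $R_w/(2N+1)$. Group privacy prevents recovering the sign with probability $0.99$. Hence

$$\alpha\ge R_w/(2N+1).\tag{4}$$

Now define

$$s:=\Big\lfloor\min\Big\{\frac N2,\Big(\frac{mP}{256C_1}\Big)^{1/4}\Big\}\Big\rfloor,\qquad T:=\Big\lfloor\frac{8s^2}P\Big\rfloor+1,\qquad\tau:=C_1PT.$$

If $s=0$ or $P>m/(4C_1)$, the claimed bound is $O(R_w\min\{1,1/N\})$ and follows from Eq. (4). Otherwise,

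$$T\tau\le C_1(2P+128s^4/P)\le m\le k,\qquad Tb^2=1/C_1.$$

**Part 2: The context.** Let $\iota:=\lfloor d/(2kR^2)\rfloor\ge1$. Define $\mathrm{enc}:\{\pm1\}^k\to[0,R]^d$ as follows. Write each sign as $(R,0)$ or $(0,R)$, repeat the resulting vector $\iota$ times, and fill the remaining coordinates with $R$. Then

$$\frac{\langle\mathrm{enc}(\chi),\mathrm{enc}(\chi')\rangle}d=R^2-3\kappa+\kappa\frac{\langle\chi,\chi'\rangle}k,\qquad\kappa:=\frac{R^2\iota k}{2d}\in\Big[\frac18,\frac14\Big].$$

Draw $p,\chi_1,\dots,\chi_s$ as in Lemma B.1. The context has $g$ copies of each row $(\mathrm{enc}(\chi_i),R_w)$, and all its other rows are zero. This is possible because $gs\le ne^{-R^2}/2$. Lemma B.1 gives $I(p;\omega)\le8s^2<PT$.

We run Algorithm 1 and submit each probe as the query $q_t:=\mathrm{enc}(\mathrm{sgn}\,u_t)$. Put

$$\phi_i:=\frac{\langle\mathrm{sgn}\,u_t,\chi_i\rangle}k,\qquad\Lambda:=\frac1s\sum_ie^{\kappa\phi_i},\qquad\pi_0:=\frac{gse^{R^2-3\kappa}}{n-gs}\in\Big[\frac s{2eN},1\Big].$$

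Then

$$\mathrm{Attn}(q_t)=R_w\frac{\pi_0\Lambda}{1+\pi_0\Lambda}.\tag{5}$$

Let $y_t$ be the sign of the structure's answer minus $R_w\pi_0/(1+\pi_0)$. This defines a responder with $S$ bits of memory.

**Part 3: The true answer reveals the tilt.** Fix $t$, and condition on $\theta_t=\theta$ with $|\theta|\ge\theta_0/10$. Let $H(z):=\mathbb E\,\mathrm{sgn}(z+\mathcal N(0,1))$, applied entrywise. This function is odd and $1$-Lipschitz, and it is concave on $[0,\infty)$.

Let $x^0:=(p+\xi)/\sqrt2$, where $\xi$ belongs to the current round. Define

$$\phi_i':=\langle H(x\tan\theta),\chi_i\rangle/k,\qquad\phi_i'':=\langle H(x^0\tan\theta),\chi_i\rangle/k.$$

The quantity $\phi_i''$ is an average of $k$ i.i.d. terms in $[-1,1]$. Their mean is $\mathbb E[H(\lambda p_1)\tanh p_1]$, where $\lambda=\varrho/\zeta$ as in Lemma B.2. Since $|\theta|/2\le|\lambda|\le1$, concavity gives

$$\mathrm{sgn}(\theta)\,\mathbb E\phi_i''\ge c_1|\theta|,\qquad c_1:=\tfrac12\mathbb E[H(p_1)\tanh p_1]>0.$$

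Given $x$ and $\chi_i$, the quantity $\phi_i$ is an average of $k$ independent signs and has mean $\phi_i'$. We have $s\le m$ and $k\theta_0^2\ge(C_2/100)\log m$. So Hoeffding's inequality shows that, with probability $0.995$, for all $i$,

$$|\phi_i''-\mathbb E\phi_i''|\le c_1|\theta|/4\qquad\text{and}\qquad|\phi_i-\phi_i'|\le c_1|\theta|/4.$$

Moreover, $|\phi_i'-\phi_i''|\le|\tan\theta|\,\|c-p\|/\sqrt k$ for all $i$. By Lemma B.3 and Markov's inequality, this is at most $c_1|\theta|/4$ with probability $0.995$ when $C_1$ is large.

Thus, with probability $0.99$, we have $\mathrm{sgn}(\theta)\phi_i\ge c_1\theta_0/40$ for all $i$. This implies $\mathrm{sgn}(\theta)(\Lambda-1)\ge c_2\theta_0$.

We always have $\Lambda\le2$, and on $[0,2]$ the derivative of Eq. (5) in $\Lambda$ is at least $R_w\pi_0/9$. So the true answer lies on the side $\mathrm{sgn}\,\theta$ of the threshold, at distance at least $c_3R_ws\theta_0/N$.

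**Part 4: Conclusion.** Suppose that $\alpha<c_3R_ws\theta_0/N$. The accuracy assumption applies after conditioning on $p$ and the context. Together with Part 3, it gives the last condition of Lemma B.2. Then $I(p;\omega)\ge PT$, which contradicts Part 2. Therefore

$$\alpha\ge\frac{c_3R_ws}{10N\sqrt P}=\Omega\Big(R_w\min\Big\{\frac1{\sqrt P},\frac{(m/P)^{1/4}}N\Big\}\Big).\qquad∎$$

## C Upper Bound

A query *exposes* level $j$ if $J\ge j$. Thus $m_j$ counts the exposures of level $j$, and $w_j$ changes only at these exposures. A *block* of a level is the period during which it uses one matrix.

Each hint may be any function of the current query, the past interaction, and randomness that is independent of the read-only objects in Section 5.3.

### C.1 Rarely Exposed Randomness Remains Accurate

**Lemma C.1** (Selection rule).

1. If $J\ge2$, then $|A_J-A_{J-1}|>10\eta$.
2. If $J<j$, then Step 3 applied only to the levels below $j$ also returns $J$.

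*Proof.* Suppose that some $i<J$ satisfies $|A_J-A_i|\le10\eta(J-i)$. By the triangle inequality, level $i$ then passes its comparison with every level from $J$ upward.

For $i=J-1$, this contradicts the minimality of $J$, which proves the first claim. If the restricted rule returned some $i<J$, then $i$ would also pass its comparisons with the levels between $i$ and $J$. This gives the same contradiction. ∎

Consider the first $i$ exposures in a block of level $j$. Let $\beta_t\in\{0,\pm\frac12,\pm1\}$ be the coefficient of $v_j$ in the update at time $t$. We call $\Sigma:=\sum_t\beta_tu_t$ the *signed sum* of these exposures.

**Lemma C.2** (Good event). With probability $1-p_f/8$, the following statements hold.

1. For every level, block and $1\le i\le B$, the signed sum satisfies $\|\Pi_j\Sigma\|\ge\|\Sigma\|/2$, and the $i$-th exposing query $u$ satisfies $\|\Pi_ju\|\le3/2$.
2. In the first block of each level $j>L_1$, we also have $|\langle g_j,\Sigma\rangle|\le\sigma\sqrt{2i\ell}\,\|\Sigma\|$.
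3. If level $L$ is never exposed, then $|\langle g_L,u_t\rangle|\le\sigma\sqrt{2\ell}$ for all $t$.

*Proof.* We use a description-length argument, as in [DFH+15]. Fix a level $j$ and a block. Let $\Xi$ be the matrix of this block, together with $g_j$ if this is the first block of a level $j>L_1$. Fix all other randomness, including that of the analyst and the hints. By Lemma C.1, the interaction before the block does not depend on $\Xi$.

A *record* of length $i$ lists $i$ times and, for each of them, a value of $J$, a sign $\varsigma$ and an output. There are at most $Q^i$ records, where $Q:=2mL(2n+3)$.

Each record defines a simulation from the start of the block. At the listed times we use the listed values, and at all other times we use only the levels below $j$. (For $j=1$, we consider only records that list consecutive times.) The simulation never reads $\Xi$. By Lemma C.1, if the record describes the true first $i$ exposures, then the simulation reproduces the true queries and coefficients.

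For a fixed record, the vectors $\Sigma$ and $u$ are therefore independent of $\Xi$. By standard chi-square and Gaussian tail bounds, the inequalities in statements 1 and 2 fail with probability at most

$$2e^{-h/8}+2e^{-i\ell}\le4e^{-i\ell}.$$

The empty record for level $L$ defines $m$ queries that are independent of $g_L$, which handles statement 3. The total failure probability is at most

$$4L(m+1)\sum_{i\ge1}(Qe^{-\ell})^i+2me^{-\ell}\le p_f/8.\qquad∎$$

### C.2 Accuracy and Memory of SketchLadder

**Lemma C.3.** Algorithm 2 always uses $O(r\ell^3)$ writable bits. Moreover, if the following conditions hold:

- The event of Lemma C.2 occurs.
- We have $\eta^2\ge32\sigma^2\ell$.
- Some vector $z$ with $\|z\|\le\eta\sqrt r$ satisfies $|o_t-\langle\mu+z,u_t\rangle|\le\eta$ for all $t$.

Then every answer is within $10L\eta$ of $\langle\mu,u_t\rangle$.

*Proof.* Each entry of $w_j$ is a multiple of $1/(2Bh)$ with magnitude at most $2B$. So it takes $O(\ell)$ bits, as does each counter. The total is $O(Lh\ell)=O(r\ell^3)$.

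For accuracy, we show by induction on time that $m_{L_1+1}\le3r$. Consider a prefix of the execution, and assume that this bound held before its last query. Then $m_{L_1+1}\le3r+1\le B$ at the end of the prefix. So all exposures of the levels $j>L_1$ lie in their first blocks.

Let $E_{j,t}:=\langle\mu,u_t\rangle-A_{j,t}$ be the error of level $j$ at time $t$.

**Part 1: One block.** Sum over the exposures in one complete or partial block of level $j$, and let $w:=\sum_t\beta_tv_{j,t}$. We have

$$\sum_t\beta_t(\langle\mu,u_t\rangle-O_{j,t})\le\Gamma_j\|\Sigma\|+\eta\sum_t|\beta_t|.$$

For $j\le L_1$, this holds with $\Gamma_j:=\eta\sqrt r$ by the condition on the hints. For $j>L_1$, it holds with $\Gamma_j:=\eta\sqrt{m_j}/4\le\eta\sqrt r$ by Lemma C.2.

By Lemma C.2, no clipping occurs in Step 1 at an exposure, and the rounding error has norm at most $1/(2B)$. Hence

$$\|v_{j,t}\|\le2\qquad\text{and}\qquad\|\Sigma\|\le2\|w\|+B^{-1}\sum_t|\beta_t|.$$

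Let $w_{j,t}$ be the value of $w_j$ just before the update at time $t$. Expanding $\|w\|^2$ gives

$$\sum_t\beta_t\langle w_{j,t},v_{j,t}\rangle=\frac12\|w\|^2-\frac12\sum_t\beta_t^2\|v_{j,t}\|^2\ge\frac12\|w\|^2-2\sum_t|\beta_t|.$$

Therefore

$$\sum_t\beta_tE_{j,t}\le2\Gamma_j\|w\|-\frac\eta2\|w\|^2+4\eta\sum_t|\beta_t|\le\frac{2\Gamma_j^2}\eta+4\eta\sum_t|\beta_t|,$$

where the first step follows from the preceding bounds and $\Gamma_j/B\le\eta$, and the second step follows from maximizing over $\|w\|$.

**Part 2: One level.** A level $j\le L_1$ has at most $m_j/B+1$ blocks, and a level $j>L_1$ has one. In both cases, summing over the prefix gives

$$\sum_t\beta_{j,t}E_{j,t}\le\frac{\eta m_j}8+2\eta r\,\mathbf 1[j\le L_1]+4\eta\sum_t|\beta_{j,t}|.\tag{6}$$

**Part 3: All levels.** We multiply Eq. (6) by $2^j$ and sum over $j$. Let $W:=\sum_{t:J_t\ge2}2^{J_t}$.

By Lemma C.1, a query with $J\ge2$ contributes to the left side

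$$2^{J-1}\varsigma(E_{J-1,t}-E_{J,t})=2^{J-1}|A_J-A_{J-1}|>5\eta\,2^J.$$

On the right side, we have $\sum_{j,t}2^j|\beta_{j,t}|=W$ and

$$\sum_j2^jm_j=\sum_t(2^{J_t+1}-2)\le2W+2m.$$

Dividing by $\eta$, we obtain

$$5W\le\frac{W+m}4+4r2^{L_1}+4W.$$

Since $m\le2^{L_1}$, this gives $W\le6r2^{L_1}$. Hence $m_{L_1+1}\le W/2^{L_1+1}\le3r$, which completes the induction.

Finally, $r\le2^{L_1}$ implies $W<2^L$, so level $L$ is never exposed. Thus $w_L=0$ throughout, and Lemma C.2 gives $|E_{L,t}|\le\eta$. The selected estimate $A_J$ is within $10\eta(L-1)$ of $A_L$. Clipping does not increase its error, and rounding adds at most $\eta/2$. ∎

### C.3 Hints from One Noisy Copy

The next lemma is a high-probability form of the calculation in [RZ16, WLF16].

**Lemma C.4.** If the following conditions hold:

- Let $Y_0=\mu+g_0$ be one more independent copy, with $g_0\sim\mathcal N(0,\sigma^2I)$.
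- Let $\nu:=\sigma(m/r)^{1/4}$ and $\eta:=8\ell\nu$.
- Let $o_t:=\langle Y_0,u_t\rangle+\nu\xi_t$ with fresh $\xi_t\sim\mathcal N(0,1)$, and suppose that $Y_0$ is used nowhere else.

Then, with probability $1-p_f/8$, the last two conditions of Lemma C.3 hold.

*Proof.* The condition on $\eta$ holds because $\nu\ge\sigma$.

Fix all randomness other than $g_0$ and the variables $\xi_t$. Each query is then a function of the earlier hints. So the posterior of $g_0$ after $t$ hints is $\mathcal N(z_t,\mathcal C_t)$ with $\mathcal C_t\preceq\sigma^2I$, and

$$z_t-z_{t-1}=\frac{\mathcal C_{t-1}u_t}{(u_t^\top\mathcal C_{t-1}u_t+\nu^2)^{1/2}}\,\zeta_t,$$

where $\zeta_t$ is standard Gaussian given the past. The vector multiplying $\zeta_t$ has norm at most $\sigma^2/\nu$.

Let $z:=z_m$. We truncate each $\zeta_t$ symmetrically at $\sqrt{2\ell}$ and apply Fact A.5. Except with probability $2(m+1)e^{-\ell}$,

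$$\|z\|\le2\ell\sigma^2\sqrt m/\nu=2\ell\nu\sqrt r\le\eta\sqrt r.$$

Given all the hints, the queries are fixed and $g_0-z\sim\mathcal N(0,\mathcal C_m)$. So, except with probability $4me^{-\ell}$, for all $t$,

$$|o_t-\langle\mu+z,u_t\rangle|\le|\langle g_0-z,u_t\rangle|+\nu|\xi_t|\le(\sigma+\nu)\sqrt{2\ell}\le\eta.\qquad∎$$

### C.4 Proof of Theorem 4.2

Take $\varphi$ from Fact A.6, and let $\psi(q):=\exp((\|q\|^2/d-R^2)/2)\,\varphi(q)$. We always have $\|\psi(q)\|\le1$. On the event of Fact A.6,

$$|\langle\psi(q),\psi(q')\rangle-e^{\langle q,q'\rangle/d-R^2}|\le1/n.$$

Define $\mu^{(1)}:=\sum_j(V_j/R_w)\psi(K_j)$ and $\mu^{(0)}:=\sum_j\psi(K_j)$. Both vectors have norm at most $n$.

Write $\mathrm{Attn}(q)=R_wX_1/X_0$, where $X_0:=\sum_je^{\langle q,K_j\rangle/d-R^2}$. Then $|X_1|\le X_0$ and $X_0\ge ne^{-R^2}$. Also $|X_i-\langle\mu^{(i)},\psi(q)\rangle|\le1$ for $i\in\{0,1\}$.

**Proof of Privacy.** INIT outputs data-independent randomness and at most $L+1$ noisy copies of each $\mu^{(i)}$. The joint $\ell_2$ sensitivity is at most $2\sqrt{2(L+1)}$. By Fact A.1, it suffices to take

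$$\sigma:=4\epsilon^{-1}\sqrt{(L+1)\log(2/\delta)}.$$

**Proof of Error.** We run independent estimators for $\mu^{(0)}$ and $\mu^{(1)}$ on the query $u=\psi(q)$. Each treats the other as part of the analyst. Let $r:=\lfloor S/(C_3\ell^3)\rfloor$, where $C_3$ is large enough for two ladders to fit in $S$ bits. There are three constructions.

- If $r\ge1$, use Algorithm 2 with the hints of Lemma C.4. By Lemma C.3, the error is $E=\widetilde O(\sigma(m/P)^{1/4})$.
- If $r=0$, return the hint of Lemma C.4 with its parameter $r$ set to $1$. This uses no writable memory. The error is at most $\|z\|+\eta\le16\ell\sigma m^{1/4}$. Since $P=O(\ell^3)$, this is again $E=\widetilde O(\sigma(m/P)^{1/4})$.
- If $r\ge1$, we may instead use the hints $o_t=0$ and the tolerance $\eta:=\max\{n/\sqrt r,8\ell\sigma\}$. Lemma C.3 applies with $z=-\mu$ and gives $E=\widetilde O(\sigma+n/\sqrt P)$.

Let $\widehat X_0,\widehat X_1$ be the estimates, and let $X_0':=\max\{\widehat X_0,ne^{-R^2}\}$. QUERY returns $R_w\widehat X_1/X_0'$. We have

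$$\Big|\frac{\widehat X_1}{X_0'}-\frac{X_1}{X_0}\Big|\le\frac{|\widehat X_1-X_1|+|X_0'-X_0|}{X_0'}\le\frac{2(E+1)e^{R^2}}n,$$

where the first step follows from $|X_1|\le X_0$, and the second step follows because $X_0'\ge ne^{-R^2}$ and $X_0'$ is no farther from $X_0$ than $\widehat X_0$ is.

Since $\sigma=\widetilde O(1/\epsilon)$, the first two constructions give the first bound of the theorem. The third gives the second bound when $r\ge1$. When $r=0$, the second bound is achieved by always returning $0$.

The total failure probability is at most $p_f/2+2(p_f/8+p_f/8)=p_f$. All vectors and matrices have polynomial size, which gives the running time. ∎
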